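# Local optimality in $L_p$ and compactness of the trace for a nonlinear elliptic boundary control problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Second order sufficient conditions in optimal control usually involve two norms: coercivity is required in $L_2$, while optimality is obtained in an $L_\infty$-neighbourhood. For elliptic boundary control, Casas, Tröltzsch and Unger [5] required coercivity, with a constant $\delta$, only for variations that vanish where the derivative of the Hamiltonian has modulus at least $\varepsilon$. They also showed that on a smooth domain the neighbourhood can be taken in $L_p(\Gamma)$, $p>n$, if the control enters the boundary condition linearly and the objective quadratically.

For problems with a Tikhonov term, Bonnans [3] and Casas and Tröltzsch [4] later obtained $L_2$-neighbourhoods from weaker forms of the condition. Lipschitz domains are treated in [12], and strong minima in [2]. Rösch and Wachsmuth [11] compute neighbourhoods for numerical verification, and Fuica and Jork [7] give quantitative criteria for the coercivity itself. We know of no result that determines the domains on which the passage to $L_p$ is possible, or the best size of the neighbourhood.

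We study these questions for data with the structure used in [5]. The domain has finite surface measure and is Lipschitz outside a closed null set. The linear boundary value problem must be coercive and stable in $L_\infty$, which is automatic if a positive Robin term is present. There are three results.

* **The domain.** Under box constraints, the condition of [5] always implies local optimality in $L_\infty$. It implies local optimality in $L_p$, $p<\infty$, for all data *if and only if the trace operator into $L_2(\Gamma)$ is compact* (Theorem 3). Otherwise it fails for a tracking functional with any prescribed Tikhonov parameter. With a Robin term, this happens at an outward peak $|x'|<x_n^\alpha$ exactly when $\alpha\ge2$.
* **The radius.** For box constraints and normalized data, we determine the $L_p$-radius that the condition guarantees, up to constants and a logarithmic factor on $\varepsilon$ (Theorem 2). On Lipschitz domains, for $p\ne n-1$ and small $\varepsilon,\delta$, its exact order is
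$$\min\big\{\varepsilon^{\max\{1,(n-1)/p\}},\ \delta^{\max\{1,(n-1)/(2p)\}}\big\}.$$
* **The exponent.** For the constraint $u\ge0$ on a Lipschitz domain, the condition implies local optimality in $L_p$ for all data if and only if $p\ge n-1$ and $p>1$ (Theorem 4).

That compactness is sufficient is in the spirit of [3], [4]. The new points are the converse, the radius and the exact exponent. Our tools are Maz'ya's capacitary truncation [9] and Stampacchia's level set method [8]. The threshold $\alpha=2$ for the trace operator is known from the Steklov problem, see Nazarov and Taskinen [10]. Loss of minimality by concentration at the boundary has an analogue in elasticity, due to Ball and Marsden [1].

## 2 Formulation of the optimal control problem

The problem is to minimize
$$F(u)=\int_\Omega\varphi(w)\,dx+\int_\Gamma\psi(w,u)\,dS \tag{1}$$
where
$$-\triangle w+w=0\ \text{ in }\Omega,\qquad \frac{\partial w}{\partial n}+\beta w=b(w,u)\ \text{ on }\Gamma, \tag{2}$$
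$$u\in\mathcal U^{ad}=\{u\in L_\infty(\Gamma)\mid u_a\le u\le u_b\},\qquad -1\le u_a<u_b\le1. \tag{3}$$
The number $\beta\ge0$ is fixed. In the notation of [5], the term $-\beta w$ is part of $b$. We write $\|\cdot\|_p$ for the norm of $L_p(\Gamma)$ and $|E|$ for the surface measure of $E\subset\Gamma$, and we omit $dx$ and $dS$.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain whose boundary $\Gamma$ has finite $(n-1)$-dimensional Hausdorff measure. It is a Lipschitz domain near every point of $\Gamma\setminus\Sigma$, where $\Sigma$ is closed and $|\Sigma|=0$.

Functions in $W_2^1(\Omega)$ then have traces almost everywhere on $\Gamma$. Let $V$ consist of those whose trace is in $L_2(\Gamma)$ (cf. [6], [9]), and put
$$a(w,\zeta)=\int_\Omega(\nabla w\cdot\nabla\zeta+w\zeta)+\beta\int_\Gamma w\zeta,\qquad \|w\|_a^2=a(w,w).$$

**(A2)** There is a constant $K$ such that $\|\zeta\|_2^2\le K\|\zeta\|_a^2$ on $V$, and the solution $\xi\in V$ of $a(\xi,\zeta)=\int_\Gamma\zeta$ $(\zeta\in V)$ satisfies $\xi\le K$.

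If $\beta>0$, then (A2) holds on every such domain with $K=1/\beta$, as testing with $(\xi-1/\beta)_+$ shows. On Lipschitz domains it also holds for $\beta=0$ [12, Chapter 4].

**(A3)** We have
$$b(w,u)=b_1(w)+b_2(w)u,\qquad \psi(w,u)=\psi_1(w)+\psi_2(w)u+\gamma u^2,$$
and $b$ is nonincreasing in $w$ for all admissible values of $u$. There is $M\ge1$ such that $0\le\gamma(x)\le M$ and each $f\in\{\varphi,\psi_1,\psi_2,b_1,b_2\}$ is of class $C^{2,1}$, with $|f(0)|$, $|f'|$, $|f''|$ and the Lipschitz constant of $f''$ bounded by $M$.

The state is the solution $w\in V$ of $a(w,\zeta)=\int_\Gamma b(w,u)\zeta$ $(\zeta\in V)$. It exists and is unique by strong monotonicity. Assumptions (A1)–(A3) are in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $M$.

Let $\mu$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\Gamma$, so that $\int\zeta^2d\mu\le(K+1)\|\zeta\|_a^2$. For bounded $f$, define $Gf\in V$ by $a(Gf,\zeta)=\int f\zeta\,d\mu$. For $z\in L_\infty(\Gamma)$, put $Nz=G(z\chi_\Gamma)$.

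**Lemma 1** *The operator $G$ is symmetric and preserves positivity. For $1\le r<\infty$,*
$$|Gf|^r\le(K+1)^{r-1}G(|f|^r),$$
*and $G$ has norm at most $K+1$ in $L_r(\mu)$, $1\le r\le\infty$. If $0\le c_0\in L_\infty(\Gamma)$ and $a(w,\zeta)+\int_\Gamma c_0w\zeta=\int f\zeta\,d\mu$ on $V$, then $|w|\le G|f|$.*

**Proof:** Symmetry is clear, and positivity follows by testing with the negative part. Testing with $(G\chi_\Omega-1)_+$ gives $G\chi_\Omega\le1$, hence $G1\le K+1$. The pointwise inequality is Hölder's inequality for a positive operator. Integrating it and using symmetry gives the norm bound. For the last claim, test the equation for $\pm w-G|f|$ with its positive part. $\Box$

In particular, all states are bounded by $C$. Fix $u_0\in\mathcal U^{ad}$ with state $w_0$. The adjoint state $y_0$ solves
$$a(y_0,\zeta)-\int_\Gamma b_w(w_0,u_0)y_0\zeta=\int_\Omega\varphi'(w_0)\zeta+\int_\Gamma\psi_w(w_0,u_0)\zeta\qquad(\zeta\in V),$$
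and is bounded by $C$ as well. Put $H(w,u)=\psi(w,u)+y_0b(w,u)$. Derivatives without arguments are taken at $(w_0,u_0)$. For $z\in L_\infty(\Gamma)$, let $h$ solve
$$a(h,\zeta)-\int_\Gamma b_wh\zeta=\int_\Gamma b_2(w_0)z\zeta\qquad(\zeta\in V), \tag{4}$$
and define the second variation
$$Q(z)=\int_\Omega\varphi''(w_0)h^2+\int_\Gamma\big(H_{ww}h^2+2H_{wu}hz+2\gamma z^2\big). \tag{5}$$

**Definition 1** *Let $0<\varepsilon,\delta\le1$ and $\Gamma_\varepsilon=\{x\in\Gamma\mid|H_u|\ge\varepsilon\}$. The control $u_0$ satisfies $(S_{\varepsilon,\delta})$ if, for all $z=u-u_0$ with $u\in\mathcal U^{ad}$,*
$$H_uz\ge0\ \text{ a.e.},\qquad\text{and}\qquad Q(z)\ge\delta\|z\|_2^2\ \text{ whenever }z=0\text{ on }\Gamma_\varepsilon.$$

Since $\|h\|_a\le C\|z\|_2$, this is the condition of [5], up to a constant factor in $\delta$.

**Definition 2** *Fix $\Omega$, $\beta$, $M$ and $1\le p\le\infty$. The guaranteed radius $R_p(\varepsilon,\delta)$ is the supremum of all $\rho\ge0$ with the following property: for every problem (1)–(3) and every $u_0$ satisfying $(S_{\varepsilon,\delta})$, we have $F(u)\ge F(u_0)$ for all admissible $u$ with $\|u-u_0\|_p\le\rho$.*

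Under (3), all finite $p$ give the same notion of local optimality. The radius, however, depends on $p$.

## 3 Motivation of a capacity condition

We first ask how strongly a control supported on a small set can move the state on that set. For measurable $E\subset\Gamma$, let
$$\operatorname{cap}E=\inf\{\|\zeta\|_a^2\mid\zeta\in V,\ \zeta\ge1\text{ a.e. on }E\}.$$
If $|E|>0$, put $q(E)=|E|/\operatorname{cap}E$. By (A2), $q(E)\le K$.

**Definition 3** *For $0<s\le|\Gamma|$ and $i=1,2$, let*
$$\lambda(s)=\sup_{0<|E|\le s}q(E),\qquad A_\rho(s)=\min\{1,\rho s^{-1/p}\},$$
$$m_i(\rho)=\sup_sA_\rho(s)\lambda(s)^i=\sup_EA_\rho(|E|)\,q(E)^i,\qquad \rho_i(\tau)=\sup\{\rho\ge0\mid m_i(\rho)\le\tau\}.$$

Here $A_\rho(|E|)$ is the largest $A\le1$ with $\|A\chi_E\|_p\le\rho$. The two suprema agree because $A_\rho$ is nonincreasing.

**Lemma 2** *Let $A>0$, $0\le c_0\in L_\infty(\Gamma)$, and $a(w,\zeta)+\int_\Gamma c_0w\zeta=A\int_E\zeta$ on $V$. Then*
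$$\frac1{|E|}\int_Ew\ge\frac{A\,q(E)}{1+K\|c_0\|_\infty}.$$

**Proof:** Let $\zeta\ge1$ on $E$. The Cauchy–Schwarz inequality for the form on the left gives $A^2|E|^2\le\big(A\int_Ew\big)(1+K\|c_0\|_\infty)\|\zeta\|_a^2$. Take the infimum over $\zeta$. $\Box$

**Example 1.** Take $\varphi=0$, $b=u$, $\psi=(\varepsilon-w)u$ and $0\le u\le1$. At $u_0=0$ we have $w_0=y_0=0$ and $H_u=\varepsilon$. Thus $\Gamma_\varepsilon=\Gamma$, and $(S_{\varepsilon,\delta})$ holds for every $\delta$. By Lemma 2,
$$F(A\chi_E)-F(0)\le A|E|\,(\varepsilon-Aq(E)). \tag{6}$$
If $m_1(\rho)>\varepsilon$, this is negative for some $E$ and $A=A_\rho(|E|)$. Hence $R_p(\varepsilon,\delta)\le\rho_1(\varepsilon)$.

**Example 2.** Take $\varphi=0$, $b=u$, $|u|\le1$ and
$$\psi=\tfrac\delta2u^2-\theta(w)u,\qquad\theta(w)=\sqrt{1+w^2}-1.$$
Then (A3) holds with $M=1$. At $u_0=0$ we have $w_0=y_0=H_u=0$ and $Q(z)=\delta\|z\|_2^2$. The function $\theta$ is convex and increasing on $[0,\infty)$, and $\theta(t)\ge t^2/(2+K)$ on $[0,K]$. Jensen's inequality and Lemma 2 give
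$$F(A\chi_E)-F(0)\le A^2|E|\Big(\frac\delta2-\frac{Aq(E)^2}{2+K}\Big),\qquad 0<A\le1.$$
Hence $R_p(\varepsilon,\delta)\le\rho_2\big((1+K/2)\delta\big)$.

If $\lambda(0+)>0$, both bounds vanish for $p<\infty$ and small $\varepsilon,\delta$. In this case the failure already occurs for a standard tracking problem.

**Example 3.** Suppose $\lambda_0=\lambda(0+)>0$, and let $\nu>0$ be arbitrary. Choose $A\in(0,\frac12)$ so small that
$$\tau=\frac{A\lambda_0}{4(K+1)}\quad\text{satisfies}\quad\big((K+1)^2+\nu\big)A^2<\nu\tau.$$
Let $f$ be smooth, concave and nondecreasing, with $f\le\tau$ and $f(w)=w$ for $w\le\tau/2$. Take $|u|\le1$, $b(w,u)=u-\frac12-f(w)$, and
$$F(u)=\frac12\int_\Omega\Big(w-\frac\nu2\Big)^2+\frac12\int_\Gamma\Big(w-\frac{(1+\beta)\nu}2\Big)^2+\frac\nu2\int_\Gamma u^2.$$
The states are uniformly bounded. We can therefore modify the squares for large $|w|$ so that (A3) holds, without changing $F$.

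At $u_0=\frac12$ we have $w_0=0$, $y_0=-\nu/2$, $H_u=0$, and $Q(z)\ge\nu\|z\|_2^2$ for *all* $z$. Pontryagin's principle holds too, since $H(w_0,u)-H(w_0,u_0)=\frac\nu2(u-u_0)^2$. Testing the state equation with $\zeta=1$ gives
$$F(u_0+z)-F(u_0)=\frac12\int w^2d\mu+\frac\nu2\|z\|_2^2-\frac\nu2\int_\Gamma(w-f(w)). \tag{7}$$

Choose $E_j$ with $|E_j|\to0$ and $q(E_j)\ge\lambda_0/2$, and put $z=A\chi_{E_j}$. We can write $f(w)=c_0w$ with $0\le c_0\le1$. By Lemma 2, the mean of $w$ over $E_j$ is at least $2\tau$. By Lemma 1, $\int w^2d\mu\le(K+1)^2A^2|E_j|$. Since $w-f(w)\ge(w-\tau)_+$,
$$F(u_0+A\chi_{E_j})-F(u_0)\le\tfrac12|E_j|\Big(\big((K+1)^2+\nu\big)A^2-\nu\tau\Big)<0.$$
So $u_0$ is not locally optimal in any $L_p(\Gamma)$ with $p<\infty$.

**Remark:** By (7), $u_0$ is optimal among all controls whose state satisfies $|w-w_0|\le\tau/2$. It is thus a strong local minimum that is not a local minimum in $L_p$.

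The next section shows that these examples describe the worst case.

## 4 The radius of local optimality

For $z\in L_\infty(\Gamma)$, $z\ne0$, we put
$$P=N|z|,\qquad\kappa_i(z)=\sup_E\frac{q(E)^i}{|E|}\int_E|z|\qquad(i=1,2).$$
Then $\kappa_2\le K\kappa_1$. By Hölder's inequality,
$$\kappa_i(z)\le2m_i(\rho)\qquad\text{if }|z|\le2\text{ and }\|z\|_p\le\rho. \tag{8}$$
The first estimate of the next lemma is Maz'ya's. The second is a variant suited to cubic remainders.

**Lemma 3** *For all $g\in V$,*
$$\int_\Gamma|z|g^2\le16\,\kappa_1(z)\|g\|_a^2, \tag{9}$$
$$\Big(\int_\Gamma|z||g|^{4/3}\Big)^3\le256\,\kappa_2(z)\|z\|_2^2\|g\|_a^4. \tag{10}$$

**Proof:** We may assume $g\ge0$. For $j\in\mathbb Z$, let
$$D_j=\{x\in\Gamma\mid2^j<g\le2^{j+1}\},\qquad g_j=\min\{(g-2^{j-1})_+,2^{j-1}\}.$$
The $g_j$ are nonnegative and sum to $g$, and their gradients are carried by disjoint sets. Hence $\sum\|g_j\|_a^2\le\|g\|_a^2$. Since $g_j=2^{j-1}$ on $D_j$,
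$$\sum_j4^j\operatorname{cap}D_j\le4\|g\|_a^2.$$
Now (9) follows from $\int_{D_j}|z|\le\kappa_1\operatorname{cap}D_j$.

For (10), the definition of $\kappa_2$ and the Cauchy–Schwarz inequality give, when $|D_j|>0$,
$$\Big(\int_{D_j}|z|\Big)^3\le\frac{\kappa_2|D_j|}{q(D_j)^2}\cdot|D_j|\int_{D_j}z^2=\kappa_2(\operatorname{cap}D_j)^2\int_{D_j}z^2.$$
Therefore
$$\int_\Gamma|z|g^{4/3}\le(16\kappa_2)^{1/3}\sum_j(4^j\operatorname{cap}D_j)^{2/3}\Big(\int_{D_j}z^2\Big)^{1/3}.$$
Hölder's inequality for sums finishes the proof. $\Box$

**Lemma 4** *We have*
$$T(z):=\int P^3d\mu+\int_\Gamma|z|P^2\le C\kappa_2(z)\|z\|_2^2.$$

**Proof:** The function $P$ is bounded and nonnegative, so $g=P^{3/2}$ and $P^2$ belong to $V$. Put $J=\int_\Gamma|z|P^2$. Then $J=a(P,P^2)\ge\frac89\|g\|_a^2$. By (10), $J^3\le C\kappa_2\|z\|_2^2J^2$. Finally, $\int P^3d\mu\le(K+1)\|g\|_a^2\le CJ$. $\Box$

In general $P$ need not be uniformly small when $\|z\|_p$ is small. We use a tail estimate instead. Put
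$$I(t)=\int_\Gamma|z|(P-t)_+,\qquad m_*(\rho)=\sum_{j\ge0}A_\rho(s_j)\lambda(s_j),\qquad s_j=2^{-j}|\Gamma|.$$
Since $A_\rho(s_{j+1})\le2A_\rho(s_j)$, we have $m_1\le2m_*$.

**Lemma 5** *For $t\ge0$,*
$$\|(P-t)_+\|_a^2\le I(t)\le2K\,2^{-t/(8\kappa_1(z))}\|z\|_2^2. \tag{11}$$
*If $|z|\le2$ and $\|z\|_p\le\rho$, then $I(t)=0$ for $t\ge4m_*(\rho)$.*

**Proof:** The first inequality follows from $I(t)=a(P,(P-t)_+)$. Since $(s-\tau)_+\le s_+^2/(4\tau)$, estimate (9) then gives $I(t+\tau)\le4\kappa_1I(t)/\tau$. Take $\tau=8\kappa_1$ and iterate, starting from $I(0)\le K\|z\|_2^2$.

For the last claim, let $E_t=\{x\in\Gamma\mid P>t\}$ and suppose $|E_t|\le s_j$. The function $g=\min\{(P-t)_+,\tau\}$ satisfies
$$\tau^2\operatorname{cap}E_{t+\tau}\le\|g\|_a^2\le a(P,g)\le\tau\int_{E_t}|z|\le2\tau A_\rho(s_j)s_j.$$
With $\tau=4A_\rho(s_j)\lambda(s_j)$ we get $|E_{t+\tau}|\le\lambda(s_j)\operatorname{cap}E_{t+\tau}\le s_{j+1}$. Induction from $t=0$, $j=0$ shows that $P\le4m_*(\rho)$ on $\Gamma$. $\Box$

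**Lemma 6** *For $u\in\mathcal U^{ad}$ and $z=u-u_0$,*
$$\Big|F(u)-F(u_0)-\int_\Gamma H_uz-\frac12Q(z)\Big|\le C\kappa_2(z)\|z\|_2^2.$$

**Proof:** Let $k=w-w_0$. We have $b(w,u)-b(w_0,u_0)=-c_0k+b_2(w_0)z$ with a bounded $c_0\ge0$. Lemma 1 gives $|k|\le CP$, and likewise $|h|\le CP$ for the solution of (4). Test the state equations with $y_0$ and the adjoint equation with $k$. This yields
$$\begin{aligned}F(u)-F(u_0)={}&\int_\Omega\big(\varphi(w)-\varphi(w_0)-\varphi'(w_0)k\big)\\&+\int_\Gamma\big(H(w,u)-H(w_0,u_0)-H_wk\big).\end{aligned} \tag{12}$$
By (A3), $H(w,u)=H(w,u_0)+H_u(w,u_0)z+\gamma z^2$. We expand in $w$. Up to an error of at most $CT(z)$, expression (12) equals $\int_\Gamma H_uz$ plus one half of (5), with $k$ in place of $h$.

The difference $e=k-h$ solves (4) with $b_2(w_0)z$ replaced by
$$r_b=b(w,u_0)-b(w_0,u_0)-b_wk+(b_2(w)-b_2(w_0))z.$$
Thus $|e|\le N|r_b|$ and $|r_b|\le C(P^2+P|z|)$. By the symmetry of $G$ and Young's inequality, replacing $k$ by $h$ costs at most
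$$\begin{aligned}C\int P|e|\,d\mu+C\int_\Gamma|z||e|&\le C\int_\Gamma(GP+P)(P^2+P|z|)\\&\le CT(z)+C\int_\Gamma(GP)^3+C\int_\Gamma|z|(GP)^2.\end{aligned}$$
Lemma 1 gives $\int_\Gamma(GP)^3\le C\int P^3d\mu$ and
$$\int_\Gamma|z|(GP)^2\le C\int_\Gamma|z|\,G(P^2)=C\int P^3d\mu.$$
So the total error is at most $CT(z)$, and Lemma 4 applies. $\Box$

From now on, $\ell=\log(4/(\varepsilon\delta))$. Note that $\ell>1$.

**Theorem 1** *There is $c=c(K,M)>0$ with the following property. Let $1\le p\le\infty$, and let $u_0$ satisfy $(S_{\varepsilon,\delta})$ for problem (1)–(3). Suppose that*
$$m_2(\rho)\le c\delta\qquad\text{and}\qquad\min\{\ell\,m_1(\rho),\,m_*(\rho)\}\le c\varepsilon.$$
*Then all $u\in\mathcal U^{ad}$ with $\|u-u_0\|_p\le\rho$ satisfy*
$$F(u)\ge F(u_0)+\frac\varepsilon2\|u-u_0\|_{L_1(\Gamma_\varepsilon)}+\frac\delta4\|u-u_0\|^2_{L_2(\Gamma\setminus\Gamma_\varepsilon)}. \tag{13}$$

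**Proof:** As in [5], we split $z=u-u_0$ into $z_1=z\chi_{\Gamma_\varepsilon}$ and $z_2=z-z_1$. The control $u_0+z_2$ is admissible, so
$$\int_\Gamma H_uz\ge\varepsilon\|z_1\|_1,\qquad Q(z_2)\ge\delta\|z_2\|_2^2.$$
Let $B$ be the symmetric bilinear form of $Q$. Then $Q(z)-Q(z_2)=B(z_1,z_1+2z_2)$. The term containing $\gamma$ equals $2\int_\Gamma\gamma z_1^2\ge0$. The two linearized states are bounded by $CN|z_1|$ and $CP$. By the symmetry of $G$,
$$Q(z)-Q(z_2)\ge-C\int_\Gamma|z_1|(P+GP).$$

Let $\eta>0$. We use $P\le2\eta+(P-2\eta)_+$, then $P(P-2\eta)_+\le(P-\eta)_+^2$, and then the first inequality in (11):
$$\begin{aligned}\int_\Gamma|z_1|(P+GP)&\le C\eta\|z_1\|_1+I(2\eta)+\int P(P-2\eta)_+\,d\mu\\&\le C\eta\|z_1\|_1+CI(\eta).\end{aligned}$$
Together with Lemma 6 and (8), this gives a constant $C_1=C_1(K,M)$ such that
$$F(u)-F(u_0)\ge(\varepsilon-C_1\eta)\|z_1\|_1+\frac\delta2\|z_2\|_2^2-C_1\big(m_2(\rho)\|z\|_2^2+I(\eta)\big). \tag{14}$$

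Take $\eta=\varepsilon/(4C_1)$. If $m_*(\rho)\le c\varepsilon$ and $c$ is small, then $I(\eta)=0$ by Lemma 5. If $\ell\,m_1(\rho)\le c\varepsilon$, then (8) and (11) give
$$I(\eta)\le2K\Big(\frac{\varepsilon\delta}4\Big)^{(\log2)/(64C_1c)}\|z\|_2^2.$$
In both cases $m_2\le Km_1\le2Kc\varepsilon$, and also $m_2\le c\delta$. For small $c$, the last term of (14) therefore has modulus at most
$$\tfrac18\min\{\varepsilon,\delta\}\|z\|_2^2\le\tfrac\varepsilon4\|z_1\|_1+\tfrac\delta8\|z_2\|_2^2,$$
where we used $|z_1|\le2$. This proves (13). $\Box$

Theorem 1 and Examples 1 and 2 together give the radius.

**Theorem 2** *Under (A1)–(A3), for all $1\le p\le\infty$ and $0<\varepsilon,\delta\le1$,*
$$\min\{\rho_1(c\varepsilon/\ell),\,\rho_2(c\delta)\}\le R_p(\varepsilon,\delta)\le\min\{\rho_1(\varepsilon),\,\rho_2(C\delta)\}.$$

We write $\asymp$ for two-sided bounds whose constants may depend on $\Omega,\beta,M,p$.

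**Corollary 1** *Suppose $\lambda(s)\asymp s^{1/d}$ for some $d\ge1$. If $p\ne d$, then for all sufficiently small $\varepsilon$ and $\delta$,*
$$R_p(\varepsilon,\delta)\asymp\min\big\{\varepsilon^{\max\{1,d/p\}},\ \delta^{\max\{1,d/(2p)\}}\big\}. \tag{15}$$
*If $p=d$, the radius lies between constant multiples of $\min\{\varepsilon/\ell,\delta\}$ and $\min\{\varepsilon,\delta\}$.*

**Proof:** For small $\rho$, the function $A_\rho(s)s^{i/d}$ is largest at $s=\rho^p$ if $ip<d$, and at $s=|\Gamma|$ otherwise. Hence $m_i(\rho)\asymp\rho^{\min\{1,ip/d\}}$. For $p\ne d$, the numbers $A_\rho(s_j)s_j^{1/d}$ decay geometrically away from the maximum, so $m_*\asymp m_1$. Apply Theorems 1 and 2. $\Box$

The qualitative form of the result is as follows.

**Theorem 3** *Assume (A1) and (A2), and let $1\le p<\infty$. The following statements are equivalent.*

(i) *In every problem (1)–(3) satisfying (A3), each control that satisfies $(S_{\varepsilon,\delta})$ for some $\varepsilon,\delta$ is locally optimal in $L_p(\Gamma)$.*

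(ii) *$\lambda(s)\to0$ as $s\to0$.*

(iii) *The trace operator $V\to L_2(\Gamma)$ is compact.*

*For $p=\infty$, statement (i) is always true.*

**Proof:** Example 3 shows that (i) implies (ii). For every $s$,
$$m_i(\rho)\le\max\{\lambda(s)^i,\ \rho s^{-1/p}K^i\}.$$
So (ii) gives $m_i(\rho)\to0$ as $\rho\to0$, and Theorem 1 gives (i). For $p=\infty$ we have $m_i(\rho)\le K^i\rho$ without (ii).

Assume (ii). Since $\kappa_1(\chi_E)\le\lambda(|E|)$, estimate (9) gives $\int_Eg^2\le16\lambda(|E|)\|g\|_a^2$. Let $E$ be the part of $\Gamma$ at distance less than $t$ from $\Sigma$. Then $|E|\to0$ as $t\to0$, and the trace into $L_2(\Gamma\setminus E)$ is compact by (A1). The full trace is thus a norm limit of compact operators, which proves (iii).

Under (iii), the squared traces of the unit ball of $V$ are uniformly integrable. Since $q(E)\le\sup_{\|g\|_a\le1}\int_Eg^2$, statement (ii) follows. $\Box$

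## 5 Remarks

We first evaluate $\lambda$ for some domains. Constants in this section may depend on the domain, on $\beta$ and on the exponents.

**Lemma 7**

(a) *Let $\Omega$ be Lipschitz. If $n\ge3$, then $\lambda(s)\asymp s^{1/(n-1)}$. If $n=2$, then $\lambda(s)\le C_\theta s^\theta$ for every $\theta<1$, and $\lambda(s)/s\to\infty$ as $s\to0$.*

(b) *Let $\beta>0$. Let $\Omega$ be Lipschitz except at the origin, near which it coincides with $\{x_n>0,\ |x'|<x_n^\alpha\}$, $\alpha>1$. If $\alpha<2$, then*
$$\lambda(s)\asymp s^{1/d},\qquad d=\frac{\alpha(n-2)+1}{2-\alpha}.$$
*If $\alpha\ge2$, then $\lambda(0+)>0$. For $\alpha\le2$ we have $V=W_2^1(\Omega)$.*

(c) *Let $\beta>0$, and let $\omega$ be a concave modulus of continuity with $\omega(t)/t\to\infty$ as $t\to0$. There is a domain with (A1) and $\lambda(0+)>0$ whose boundary is smooth except at one point, near which it is the graph of a function with modulus $\omega$.*

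**Proof:** (a) The trace maps $W_2^1(\Omega)$ into $L_r(\Gamma)$ for $r=2(n-1)/(n-2)$, and for every finite $r$ if $n=2$. This gives $|E|\le C(\operatorname{cap}E)^{r/2}$, that is, $q(E)\le C|E|^{1-2/r}$. For the lower bounds, intersect $\Gamma$ with a ball of radius $t$ centred on $\Gamma$. This set has measure $\asymp t^{n-1}$. Its capacity is $O(t^{n-2})$ if $n\ge3$ and tends to zero if $n=2$.

(b) Put $\sigma_1=\alpha(n-2)+1$ and $\sigma_2=\alpha(n-1)-1$, so that $\sigma_1-\sigma_2=2-\alpha$. The part $E_t$ of the peak's boundary below height $t$ has measure $\asymp t^{\sigma_1}$. The function $\min\{1,(2-x_n/t)_+\}$ on the peak shows that $\operatorname{cap}E_t\le C(t^{\sigma_2}+t^{\sigma_1})$. Hence $q(E_t)\ge c\min\{1,t^{2-\alpha}\}$, which gives both lower bounds.

Now let $\alpha\le2$ and $r=2\sigma_1/\sigma_2$. Then $r\ge2$ and $(n-1)/r\ge(n-2)/2$. Starting from a small $t_0$, set $t_{j+1}=t_j-t_j^\alpha$, and let $Z_j$ be the part of the peak with $t_{j+1}<x_n\le t_j$. After dilation by $t_j^{-\alpha}$, the sets $Z_j$ and $Z_j\cup Z_{j+1}$ are uniformly bi-Lipschitz images of a fixed cylinder.

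Let $g\in W_2^1(\Omega)$ have norm $\|g\|$ and mean $\bar g_j$ over $Z_j$. The scaled trace and Poincaré inequalities give
$$\|g-\bar g_j\|_{L_r(\Gamma\cap\partial Z_j)}\le C\|\nabla g\|_{L_2(Z_j)},\qquad|\bar g_{j+1}-\bar g_j|\le Ct_j^{\alpha(2-n)/2}\|\nabla g\|_{L_2(Z_j\cup Z_{j+1})}.$$
Since $\sum_{i<j}t_i^{\alpha(2-n)}\le\int_{t_j}^{t_0}t^{-\alpha(n-1)}dt$, the second estimate implies $\bar g_j^2\le Ct_j^{-\sigma_2}\|g\|^2$. The cells with $|\bar g_j|\ge\frac12$ therefore carry surface measure at most $C\|g\|^r$.

On the other cells, $g\ge1$ implies $|g-\bar g_j|\ge\frac12$. There we use the first estimate and Chebyshev's inequality, and sum over $j$ using $r\ge2$. Away from the tip the usual trace theorem applies. Altogether,
$$|\{x\in\Gamma\mid g\ge1\}|\le C\|g\|^r.$$
So $q(E)\le C|E|^{1-2/r}$, which is the required upper bound. Since $|\Gamma|<\infty$, the last display also holds with exponent $2$. Applying it to the normalized truncations $2^{1-j}g_j$ from Lemma 3 and summing gives $\|g\|_2\le C\|g\|$. Hence $V=W_2^1(\Omega)$.

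(c) Start from a smooth domain whose boundary contains a piece of $\{x_n=0\}$ around the origin. Choose balls $B_j$ centred on this piece, with disjoint closures, converging to the origin and cutting out area at most $2^{-j}$. Points have zero $W_2^1$-capacity. So there are $\zeta_j\in C_0^\infty(B_j)$ with $0\le\zeta_j\le1$ and $\|\zeta_j\|^2_{W_2^1(\mathbb R^n)}\le2^{-j}$ that equal $1$ on smaller concentric balls $B_j'$.

Inside $B_j'$, replace the flat boundary by the graph of $Lt\,\chi_j(x')\sin(x_1/t)$, where $\chi_j\ne0$ is a smooth cut-off. As $t\to0$, the boundary area in $B_j'$ tends to a limit. This limit is continuous and unbounded in $L$, and is at most $2^{-j}$ for $L=0$. Fix $L$ so that it equals $2\cdot2^{-j}$.

The modulus of continuity of the graph at distance $s$ is at most $C_j\min\{s,t\}\le C_j\,\omega(s)\,t/\omega(t)$. For small $t$, the modified part therefore stays in $B_j'$, the modulus is at most $2^{-j}\omega$, and the area lies in $[2^{-j},3\cdot2^{-j}]$. Doing this for all $j$ gives a domain with (A1) and $q(\Gamma\cap B_j')\ge1/(1+4\beta)$. $\Box$

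Thus (15) holds on Lipschitz domains with $d=n-1$. For $n=2$ and $p>1$, this follows directly from Theorems 1 and 2, because part (a) gives $m_*\asymp m_1\asymp m_2\asymp\rho$.

At the quadratic peak, the data and the weak formulation of Example 3 are those admitted in [5]. Only the regularity assumptions tied to the domain are missing. Part (c) shows that in the $L_p$ result, Lipschitz continuity of the boundary cannot be replaced by any weaker concave modulus.

Finally, we drop the upper bound on the control and consider
$$\mathcal U^{ad}=\{u\in L_\infty(\Gamma)\mid u\ge0\}. \tag{16}$$
Local optimality itself now depends on $p$.

**Theorem 4** *Assume (A1) and (A2), and let $1\le p<\infty$. The following statements are equivalent.*

(i) *In every problem (1), (2), (16) satisfying (A3), each control that satisfies $(S_{\varepsilon,\delta})$ for some $\varepsilon,\delta$ is locally optimal in $L_p(\Gamma)$.*

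(ii) *$\sup_s s^{-1/p}\lambda(s)<\infty$.*

*In this case (13) holds in an $L_p$-neighbourhood of the control. On a Lipschitz domain, (ii) holds if and only if $p\ge n-1$ and $p>1$.*

**Proof:** Suppose (ii) fails. In Example 1, now with the constraint (16), take $A=2\varepsilon/q(E)$. Then (6) is negative, and $\|A\chi_E\|_p=2\varepsilon|E|^{1/p}/q(E)$ can be made arbitrarily small. So (i) fails.

Assume (ii), and let constants depend also on $\|u_0\|_\infty$. Let $\|z\|_p\le\rho\le1$, and split $z=z_1+z_2$ as before. By (ii) and Hölder's inequality, $\kappa_1$ and $\kappa_2$ are at most $C\rho$ for both $z_1$ and $z_2$. The constants in Lemmas 3, 4 and 6 do not depend on $\|z\|_\infty$. Hence $\tilde u=u_0+z_2$ satisfies
$$F(\tilde u)-F(u_0)\ge(\delta/2-C\rho)\|z_2\|_2^2. \tag{17}$$

Put $X=\|z_1\|_1+\|z_2\|_2^2$. For $g\in V$, the Cauchy–Schwarz inequality and (9) give
$$\int_\Gamma|z_1||g|\le C\sqrt{\rho X}\,\|g\|_a,\qquad\int_\Gamma|z_1|P|g|\le C\rho\|P\|_a\|g\|_a. \tag{18}$$
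From $\|P\|_a^2=\int_\Gamma(|z_1|+|z_2|)P$ we obtain $\|P\|_a\le C\sqrt X$.

Let $\tilde w$ be the state of $\tilde u$, and put $k_1=w-\tilde w$. Both $w$ and $\tilde w$ differ from $w_0$ by at most $CP$. By the monotonicity of $b$,
$$\|k_1\|_a^2\le\int_\Gamma b_2(\tilde w)z_1k_1\le C\int_\Gamma(1+P)|z_1||k_1|.$$
So $\|k_1\|_a\le C\sqrt{\rho X}$ by (18). Subtracting the identities (12) for $u$ and $\tilde u$ gives
$$\begin{aligned}F(u)-F(\tilde u)={}&\int_\Omega\big(\varphi(w)-\varphi(\tilde w)-\varphi'(w_0)k_1\big)+\int_\Gamma\big(H(w,\tilde u)-H(\tilde w,\tilde u)-H_wk_1\big)\\&+\int_\Gamma\big(H(w,u)-H(w,\tilde u)\big).\end{aligned}$$
The first two integrands are bounded in modulus by $CP|k_1|$ and $C(P+|z_2|)|k_1|$. These two integrals are therefore at least $-C\sqrt\rho\,X$. The third integrand equals $H_u(w,u_0)z_1+\gamma z_1^2$, which is at least $(\varepsilon-CP)|z_1|$. With (17) and (18),
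$$F(u)-F(u_0)\ge\varepsilon\|z_1\|_1+\frac\delta2\|z_2\|_2^2-C\sqrt\rho\,X.$$
For small $\rho$ this is (13). The last assertion follows from Lemma 7(a). $\Box$

**Remark:** For smooth $\Gamma$ and $n\ge3$, the operator $N$ is not bounded from $L_{n-1}(\Gamma)$ to $L_\infty(\Gamma)$. The endpoint $p=n-1$ is thus out of reach of arguments that keep the states uniformly close.

Two limitations should be noted. Example 1 uses $\gamma=0$, as [5] permits. We do not claim that the dependence on $\varepsilon$, or the exponent in Theorem 4, is sharp for the smaller class with $\gamma$ bounded away from zero. We also do not decide whether the factor $\ell$ is needed in Theorem 2, or at $p=d$ in Corollary 1.
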